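\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MM}{\langle M\rangle}
\newcommand{\dv}{\operatorname{div}_{\mu}}
\newcommand{\TV}{\mathrm{TV}}

\title[Energy cascade chains of any length]{Constructing the steady state of an energy cascade chain of any length between a heat bath and a high-order sink}
\author{Claude}
\date{Autonomous unpublished manuscript}

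\begin{document}

\begin{abstract}
We study the resonant toy model for the cubic Schr\"odinger equation with $n\ge3$ modes, a Langevin heat bath on the first mode, a sink on the last mode, and purely Hamiltonian dynamics in between. Nonequilibrium steady states of this chain had previously been constructed only for three modes. We assume that the removal rate of the sink is smooth, nondecreasing and nontrivial, has bounded logarithmic derivative at infinity, and vanishes to order $8n$ at zero action. Any power-law damping qualifies after a cutoff in an arbitrarily small neighborhood of zero. For every length, temperature and coupling strength, we prove that the unbroken chain has a unique invariant probability measure, that this measure carries a strictly positive flux, and that it attracts every unbroken initial state at a stretched exponential rate. For $n\ge5$, the rate cannot be exponential uniformly over square-integrable initial densities. Existence, uniqueness and convergence also hold when the sink is replaced by a colder heat bath, cut off near zero action, if its coupling or the temperature difference is small. The proof uses a mean-square version of the Feynman--Kac--Lyapunov method, with a prefactor built from commutators.
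\end{abstract}
\maketitle

\section{Introduction}

A nonlinear wave system that is forced at one scale and damped at another is expected to settle into a statistical state with a constant flux across the scales in between. To prove this, one must establish the stochastic stability of a very degenerate stochastic differential equation (SDE). For the cubic nonlinear Schr\"odinger equation, the standard finite model of transfer across scales is the chain of Colliander, Keel, Staffilani, Takaoka and Tao \cite{CKSTT},
\begin{equation}\label{eq:toy}
\dot c_j=i\Big[-\tfrac12|c_j|^2c_j+\bar c_j\,(c_{j-1}^2+c_{j+1}^2)\Big],\qquad 1\le j\le n,\qquad c_0=c_{n+1}=0 .
\end{equation}
Write $c_j=\sqrt{I_j}\,e^{i\varphi_j}$ and $\theta_j=2(\varphi_{j+1}-\varphi_j)$. The chain conserves the mass and the Hamiltonian
\begin{equation}\label{eq:H}
M=\sum_{j=1}^n I_j,\qquad H=\frac12M^2-\frac14\sum_{j=1}^n I_j^2+\sum_{j=1}^{n-1}I_jI_{j+1}\cos\theta_j .
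\end{equation}
The actions obey $\dot I_j=J_{j-1}-J_j$, where $J_j=2I_jI_{j+1}\sin\theta_j$ is the flux of the cascade. The function $H$ is the Hamiltonian of the resonant system in \cite{HLNS}. Its term $M^2/2$ generates a common rotation of all phases. This rotation affects neither the $I_j$ nor the $\theta_j$, and it has been removed in \eqref{eq:toy}.

When only the end modes are forced and damped, stability can fail in two ways, called \emph{overheating} and \emph{freezing} in \cite{HLNS}. Mass may accumulate in the interior, out of reach of the damping. Or the process may approach one of the invariant sets $\{c_j=0\}$, on which the chain is broken and nothing is transported.

Hani, Li, Nahmod and Staffilani \cite{HLNS} excluded both possibilities for $n=3$. They used boundary terms designed for the proof, assumed one temperature to be large, and obtained a polynomial rate of convergence. They left open the cases of longer chains and of heat baths that preserve the Gibbs measure, and they expected the true rate to be exponential. Their tool is the Feynman--Kac--Lyapunov method, in which a natural Lyapunov function is corrected by a prefactor that solves a Feynman--Kac equation. Chu, Jiang and Li \cite{CJL} developed this into a general method for driving--driven systems and returned to the three-mode chain with a numerically computed prefactor. To our knowledge, no nonequilibrium steady state has been constructed for \eqref{eq:toy} with $n\ge4$ and forcing at the ends only.

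Longer chains bring new difficulties. Several modes can freeze at once and isolate a Hamiltonian block, so there is no mixing ``driving'' system over which to average. In addition, \eqref{eq:toy} has stable standing waves supported on a few sites \cite{Parker,Kati}, which can hold a large mass far from both ends. The high-energy scaling argument for oscillator networks \cite{CEHR} does not apply to such states. Related localization phenomena have been analyzed for short oscillator and rotor chains in \cite{HM,CE,CP}.

In this paper we treat chains of every length. We consider
\begin{equation}\label{eq:SDE}
\begin{aligned}
\dd c_j={}&i\Big[-\tfrac12I_jc_j+\bar c_j\,(c_{j-1}^2+c_{j+1}^2)\Big]\dd t\\
&+\delta_{j1}\Big[-\gamma\nabla_1H\,\dd t+\sqrt{2\gamma T}\,\dd W_t\Big]-\delta_{jn}\,\frac{s(I_n)}{2I_n}\,c_n\,\dd t ,
\end{aligned}
\end{equation}
where $\nabla_j$ is the gradient in $c_j\in\mathbb R^2$ and $W_t$ is a planar Wiener process. The first mode is coupled to the Langevin bath associated with $H$ at temperature $T$; its friction depends on the total mass through \eqref{eq:H}. The last mode loses mass at the rate $s(I_n)$. When $s=0$, the Gibbs measure $\mu\propto e^{-H/T}\dd c$ is invariant. Langevin baths and the bath--sink arrangement have been studied numerically for the discrete Schr\"odinger chain in \cite{ILLP,ILLOP}.

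Our main result, Theorem \ref{thm:main}, holds for all $n\ge3$ and $\gamma,T>0$, and for sinks of any strength that satisfy Assumption \ref{ass}. It states that the unbroken chain has a unique steady state $\pi$, that the same positive flux crosses every bond, and that the law of the process converges to $\pi$ at the rate $\exp(-at^{1/(4n)})$. The essential restriction in Assumption \ref{ass} is that $s(I)=O(I^{8n})$ as $I\to0$. The damping rates $\rho I^2$ of \cite{CJL} and $\gamma I^3$ of \cite{HLNS} are admissible for all $n$ once they are cut off in an arbitrarily small neighborhood of $I=0$. We do not know how to remove this cutoff. Our boundary terms differ from those in \cite{HLNS}, so our result does not contain the three-mode theorem proved there.

The idea of the proof is as follows. A Lyapunov function with $\LL V+GV\le0$ gives a pointwise bound on solutions of the Feynman--Kac equation $\partial_tu=\LL u+Gu$. We ask only for a bound in $L^2(\mu)$. One can then integrate by parts, and the prefactor needs to satisfy its differential inequality only up to a divergence in the forced variable. Commutators turn divergences in the first mode into divergences in all modes, and suitable divergences detect both kinds of instability. For example,
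\[
\dv\big(I_2\partial_{I_2}\big)=1-\frac{I_2}{T}\frac{\partial H}{\partial I_2},\qquad
-\dv\Big(\sum_jI_j\partial_{I_j}\Big)=\frac{2H}{T}-n .
\]
The first is positive near the broken set $\{c_2=0\}$ and the second is positive at high energy. In this way we obtain a prefactor by a finite algebraic recursion, without any information about the orbits of \eqref{eq:toy}. The gain is a negative power of $M$, and a high-order sink does not destroy it at large mass. At moderate mass the sink is not a small perturbation. There we use a pathwise argument: a nearly broken chain can deliver only a limited amount of mass to the sink.

The prefactor idea comes from \cite{HLNS,CJL}. Weighted $L^2$ spaces and commutator estimates were used to construct steady states in \cite{EPR}. Modifying a norm by commutator terms is the principle of hypocoercivity \cite{Villani}; see \cite{GW} for subexponential rates and \cite{IOS} for small nonequilibrium forces.

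Section \ref{sec:prelim} collects the probabilistic tools. Section \ref{sec:main} contains the main theorem and its proof. In Section \ref{sec:two} we replace the sink by a second heat bath, under a smallness condition. In Section \ref{sec:slow} we show that for $n\ge5$ the stretched exponential in our $L^2$ estimate cannot be replaced by an exponential.

\section{Probability preliminaries}\label{sec:prelim}

Throughout, $n\ge3$, $\beta=1/T$ and $\MM=1+M$. We write $\|\cdot\|_q$ for the norm of $L^q(\mu)$ and $\|\nu\|_{\TV}=\sup_E|\nu(E)|$. The positive constants $a$ and $C$ may depend on the parameters of the equation and may change from line to line.

\subsection{The chain and its generator}

\begin{assumption}\label{ass}
The function $s:[0,\infty)\to[0,\infty)$ has the following properties:
\begin{enumerate}
\item[(A)] $s$ is smooth, nondecreasing and not identically zero.
\item[(B)] $s(I)=O(I^{8n})$ as $I\to0$.
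\item[(C)] $s'(I)\le Cs(I)$ for all sufficiently large $I$.
\end{enumerate}
\end{assumption}

Let $M_e$ and $M_o$ be the masses on the even and odd sites. Expanding the squares gives
\begin{equation}\label{eq:squares}
\begin{aligned}
H-\frac{M^2}8={}&\sum_jI_jI_{j+1}(1+\cos\theta_j)+\frac12\Big(M_eM_o-\sum_jI_jI_{j+1}\Big)\\
&+\frac12\sum_{l\ge j+2}I_jI_l+\frac18(M_e-M_o)^2 .
\end{aligned}
\end{equation}
All four terms are nonnegative. Hence $M^2/8\le H\le M^2$, and we may normalize $\mu$ to be a probability measure. The frequencies
\[
\omega_j=\frac{\partial H}{\partial I_j}=M-\tfrac12I_j+I_{j-1}\cos\theta_{j-1}+I_{j+1}\cos\theta_j
\]
satisfy $I_j/2\le\omega_j\le2M$.

The phase space of the unbroken chain is $\X=\C\times(\C\setminus\{0\})^{n-1}$. Write $c_1=x+iy$. On $\X$ we use the commuting frame consisting of $\partial_x,\partial_y$ at site $1$, and of
\[
D_j=I_j\partial_{I_j},\qquad \Omega_j=\partial_{\varphi_j}
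\]
at each site $j\ge2$. The generator of \eqref{eq:SDE} is $\LL=A+S+B$, where
\[
S=\gamma\,(T\Delta_1-\nabla_1H\cdot\nabla_1),\qquad B=-s(I_n)\,\partial_{I_n},
\]
and $A$ is the vector field \eqref{eq:toy}. With $A_1$ denoting its component at site $1$,
\begin{equation}\label{eq:A}
A=A_1+\sum_{j=2}^n\Big[(2I_{j-1}\sin\theta_{j-1}-2I_{j+1}\sin\theta_j)\,D_j+(\omega_j-M)\,\Omega_j\Big].
\end{equation}
For a vector field $X$, put $\dv X=\operatorname{div}X-\beta XH$. Then $\dv A=0$, $Su=\gamma T\dv(\nabla_1u)$, and
\begin{equation}\label{eq:Phi}
\Phi:=-\dv B=s'(I_n)-\beta\omega_ns(I_n).
\end{equation}

We denote the solution of \eqref{eq:SDE} by $Z_t$ and its transition kernel by $P^t$. The coefficients are smooth on $\C^n$, and
\begin{equation}\label{eq:LM}
\LL M=4\gamma(T-I_1\omega_1)-s(I_n)\le4\gamma T .
\end{equation}
Thus solutions exist for all time and depend continuously on the initial point. For $j\ge2$ we have the pathwise bound
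\begin{equation}\label{eq:log}
|\dot I_j|\le\big(2M+s(I_n)/I_n\big)\,I_j ,
\end{equation}
so $\X$ and each set $\{c_j=0\}$ with $j\ge2$ are invariant.

To integrate by parts, we use the cutoffs $\zeta_N=\chi(\Theta/N)$, where $\Theta=M+\sum_{j\ge2}\log(1+1/I_j)$ and $\chi\in C_c^\infty(\mathbb R;[0,1])$ equals $1$ near $0$. They have compact support in $\X$, converge to $1$, and satisfy
\begin{equation}\label{eq:cut}
|A\zeta_N|+|B\zeta_N|+|\nabla_1\zeta_N|+|S\zeta_N|\le CN^{-1}e^{CM}.
\end{equation}
Note that $e^{CM}\in L^q(\mu)$ for all $q<\infty$.

\subsection{Hypoellipticity and minorization}

A bracket with an element of the frame differentiates the coefficients in \eqref{eq:A}. Since $I_1e^{i\theta_1}=(x-iy)^2e^{2i\varphi_2}$, we have, modulo fields at site $1$,
\begin{equation}\label{eq:br1}
\begin{aligned}
{}[\partial_x,[\partial_x,A]]&\equiv4\sin2\varphi_2\,D_2+2\cos2\varphi_2\,\Omega_2,\\
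[\partial_x,[\partial_y,A]]&\equiv-4\cos2\varphi_2\,D_2+2\sin2\varphi_2\,\Omega_2 .
\end{aligned}
\end{equation}
For $2\le j<n$ we have $[\Omega_j,A]\equiv I_jY_j$ modulo fields at sites $j-1$ and $j$, where
\begin{equation}\label{eq:br2}
\begin{aligned}
Y_j&=-4\cos\theta_j\,D_{j+1}+2\sin\theta_j\,\Omega_{j+1},\\
[\Omega_j,Y_j]&=-8\sin\theta_j\,D_{j+1}-4\cos\theta_j\,\Omega_{j+1}.
\end{aligned}
\end{equation}
The coefficient matrices in \eqref{eq:br1} and \eqref{eq:br2} have determinants $8$ and $16$. The field $B$ commutes with $\partial_x$, $\partial_y$ and all $\Omega_j$. Induction on the site therefore gives the parabolic H\"ormander condition on $\X$.

By H\"ormander's theorem \cite{Hor}, the operators $\partial_t-\LL-G$, with $G$ smooth, and the formal adjoint of $\LL$ are hypoelliptic. We also use the following consequence of the closed graph theorem. For a hypoelliptic operator on an open set $O$ and a compact set $K\subset O$, there is a compact set $K'\subset O$ such that all solutions of the homogeneous equation satisfy
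\begin{equation}\label{eq:interior}
\sup_K\big(|u|+|\nabla u|\big)\le C\int_{K'}|u| .
\end{equation}

\begin{lem}\label{lem:small}
For every $t>0$ and $z\in\X$, the measure $P^t(z,\cdot)$ has full support in $\X$. The chain with kernel $P^1$ is irreducible and aperiodic, and every compact subset of $\X$ is small.
\end{lem}

\begin{proof}
Fix $t>0$. We claim that for each $j<n$, if $c_j$ is regarded as a bounded measurable control on $[0,t]$, then $(c_{j+1},\dots,c_n)$ can be steered from any point of $(\C\setminus\{0\})^{n-j}$ to any neighborhood of any other.

For $j=n-1$, choose a smooth nonvanishing path $c_n$ with the required endpoints, solve the $n$th equation for $c_{n-1}^2$, and take a measurable square root. Suppose the claim holds for some $j\ge2$. Approximate the control $c_j$, boundedly and almost everywhere, by smooth nonvanishing paths with prescribed endpoints. By Gronwall's inequality this changes $(c_{j+1},\dots,c_n)$ arbitrarily little. Solving the $j$th equation for $c_{j-1}^2$ proves the claim for $j-1$. Finally, approximate $c_1$ in the same way and solve the first equation for $\dot W$. The support theorem \cite{SV} gives the first assertion.

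Applying \eqref{eq:interior} to $P^tu$ with $u$ bounded and continuous shows that $z\mapsto P^t(z,\cdot)$ is continuous in total variation. The strong Feller property and full support imply that the measures $P^1(z,\cdot)$ are mutually equivalent \cite[Section 4.1]{DZ}, and that compact sets are small \cite[Chapters 5 and 6]{MT}.
\end{proof}

\subsection{A mean-square estimate for the Feynman--Kac equation}

For a bounded Borel function $G$, define
\[
Q_tu(z)=\E_z\Big[\exp\Big(\int_0^tG(Z_r)\,\dd r\Big)u(Z_t)\Big].
\]

\begin{lem}\label{lem:FK}
Let $\psi$ be a smooth function on $\X$ such that $\psi$ and $\nabla_1\psi$ are bounded, and let $\Psi=\Psi^x\partial_x+\Psi^y\partial_y$ be a smooth vector field. Suppose that
\begin{equation}\label{eq:FKL}
(A+B)\psi+\frac12\Phi+\dv\Psi+\gamma T|\nabla_1\psi|^2+\frac{|\Psi|^2}{\gamma T}+G\le0\qquad\text{on }\X .
\end{equation}
Then $\|Q_tu\|_2\le e^{2\sup|\psi|}\|u\|_2$ for all $t\ge0$ and all Borel $u\in L^2(\mu)$.
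\end{lem}

\begin{proof}
Write \eqref{eq:FKL} as $G\le G_*$, where $G_*$ is smooth. A smooth truncation of $G_*$ from above gives a bounded smooth function between $G$ and $G_*$. We may therefore assume that $G$ is smooth.

Let $u_0$ be bounded and continuous. Then $u=Q_tu_0$ is continuous, bounded on finite time intervals, and solves $\partial_tu=(\LL+G)u$ in distributions. Hence it is smooth for $t>0$. Put $v=\zeta_Ne^{-\psi}u$. Integration by parts and \eqref{eq:cut} give
\[
\frac12\frac{\dd}{\dd t}\int v^2\dd\mu=\int v^2\Big[(A+B)\psi+\frac12\Phi+\gamma T|\nabla_1\psi|^2+G\Big]\dd\mu-\gamma T\int|\nabla_1v|^2\dd\mu+O(N^{-1}).
\]
Expanding $\int|\gamma T\nabla_1v-v\Psi|^2\dd\mu\ge0$ and integrating by parts gives
\[
-\gamma T\int|\nabla_1v|^2\dd\mu\le\int v^2\Big[\dv\Psi+\frac{|\Psi|^2}{\gamma T}\Big]\dd\mu .
\]
We use \eqref{eq:FKL}, integrate in time and let $N\to\infty$. This yields $\|e^{-\psi}Q_tu_0\|_2\le\|e^{-\psi}u_0\|_2$. Consequently, for $0\le f\in L^2(\mu)$, the finite measure $(f\mu)Q_t$ has a density whose $L^2(\mu)$ norm is at most $e^{2\sup|\psi|}\|f\|_2$. The estimate for Borel functions follows by duality.
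\end{proof}

\subsection{Return times and stochastic stability}

We use the following special case of the subgeometric ergodic theorem of Tuominen and Tweedie \cite{TT}. The formula \eqref{eq:Kac} is the usual representation of the invariant measure \cite[Chapter 10]{MT}.

\begin{theorem}\label{thm:TT}
Let $(Z_i)$ be an irreducible aperiodic Markov chain with kernel $P$, let $K$ be a small set, and let $\tau^+=\min\{i\ge1:Z_i\in K\}$. Suppose that $\sup_{z\in K}\E_z\exp(a(\tau^+)^\alpha)<\infty$ for some $a>0$ and $0<\alpha<1$. Then the chain has a unique invariant probability measure $\pi$, and
\begin{equation}\label{eq:Kac}
\pi(u)=\int_K\E_z\Big[\sum_{i=1}^{\tau^+}u(Z_i)\Big]\pi(\dd z),\qquad u\ge0 .
\end{equation}
If $a'<a$ and $\lambda$ is a probability measure with $\E_\lambda\exp(a(\tau^+)^\alpha)<\infty$, then $e^{a'i^\alpha}\|\lambda P^i-\pi\|_{\TV}\to0$.
\end{theorem}

\section{Construction of the steady state}\label{sec:main}

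\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $n\ge3$ and $\gamma,T>0$, and let $s$ satisfy Assumption \ref{ass}. Then \eqref{eq:SDE} has exactly one invariant probability measure $\pi$ on $\X$. It has the following properties.
\begin{enumerate}
\item[(i)] $\pi$ has a smooth density and full support, and $\dd\pi/\dd\mu\in L^{8/7}(\mu)$. In particular, $\pi(e^{H/(9T)})<\infty$ and $\pi(I_j^{-1/9})<\infty$ for every $j$.
\item[(ii)] $\pi(J_1)=\dots=\pi(J_{n-1})=\pi(s(I_n))>0$.
\item[(iii)] There are $a,C>0$ such that, for every probability density $f\in L^2(\mu)$ and every $t\ge0$,
\begin{equation}\label{eq:rate}
\|(f\mu)P^t-\pi\|_{\TV}\le C\|f\|_2\exp\big(-at^{1/(4n)}\big).
\end{equation}
Moreover, $\|P^t(z,\cdot)-\pi\|_{\TV}\le C(z)\exp(-at^{1/(4n)})$ for every $z\in\X$, where $C(z)$ is bounded on compact subsets of $\X$.
\end{enumerate}
\end{theorem}

The restriction to $\X$ is necessary, since the Gibbs measure of a shorter chain, extended by zeros, is also invariant. For the rest of the paper we set
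\[
p=8n-2,\qquad \Lambda_t=\int_0^t\big(1+M(Z_r)\big)^{-p}\,\dd r .
\]

\subsection{A commutator identity}

For $d\in\frac12\mathbb Z$, let $\cP_d$ be the linear span of the monomials
\[
\MM^{-l}\,x^{b_1}y^{b_2}\,I_2^{m_2}\cdots I_n^{m_n}\,q(\varphi_2,\dots,\varphi_n),\qquad -l+\tfrac12(b_1+b_2)+\sum_jm_j\le d ,
\]
where $l,b_1,b_2,m_j$ are nonnegative integers and $q$ is a real trigonometric polynomial. Elements of $\cP_d$ are smooth on $\X$ and are $O(\MM^d)$. Let $\cP_d^{\,j}$ be the span of those monomials with $m_2,\dots,m_{j-1}\ge1$, so that $\cP_d^{\,2}=\cP_d$. The fields $D_j$ and $\Omega_j$ preserve $\cP_d$. The derivatives $\partial_x,\partial_y$ lower $d$ by $\frac12$, and $\partial_{I_n}$ lowers it by $1$.

For a vector field $X$, define $X^\dagger g=\dv(gX)$. This is minus the formal adjoint of $X$ in $L^2(\mu)$. Therefore
\begin{equation}\label{eq:dagger}
[X,Y]^\dagger=X^\dagger Y^\dagger-Y^\dagger X^\dagger,\qquad (bX)^\dagger g=X^\dagger(bg),\qquad A^\dagger=A .
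\end{equation}
Since $H\in\cP_2$, the operators $A$, $\partial_x^\dagger$ and $\partial_y^\dagger$ map $\cP_d^{\,j}$ into $\cP_{d+1}^{\,j}$, $\cP_{d+3/2}^{\,j}$ and $\cP_{d+3/2}^{\,j}$, respectively. The operators $D_i^\dagger$ and $\Omega_i^\dagger$ map it into $\cP_{d+2}^{\,j}$. The terms that we can produce in \eqref{eq:FKL} are the elements of
\[
\cN_d=A\cP_d+\partial_x^\dagger\cP_d+\partial_y^\dagger\cP_d .
\]

\begin{lem}\label{lem:alg}
For $2\le j\le n$ and every $d$, the operators $D_j^\dagger$ and $\Omega_j^\dagger$ map $\cP_d^{\,j}$ into $\cN_{d+2j-1}$.
\end{lem}

\begin{proof}
Let $g\in\cP_d$, and let $X$ be one of the two double brackets in \eqref{eq:br1}. By \eqref{eq:dagger}, $X^\dagger$ is a linear combination of products of three operators, one equal to $A$ and two chosen from $\partial_x^\dagger,\partial_y^\dagger$. In each term of $X^\dagger g$, the leftmost operator acts on an element of $\cP_{d+3}$. Hence $X^\dagger g\in\cN_{d+3}$. The part of $X$ at site $1$ has coefficients in $\cP_{1/2}$ and contributes an element of $\cN_{d+1/2}$. The fields $D_2$ and $\Omega_2$ are combinations of the right-hand sides of \eqref{eq:br1} with trigonometric coefficients. This proves the case $j=2$.

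Suppose the lemma holds up to some $j<n$, and let $g\in\cP_d^{\,j}$. Then
\[
[\Omega_j,A]^\dagger g=\Omega_j^\dagger(Ag)-A(\Omega_j^\dagger g)\in\cN_{d+2j}.
\]
The parts of $[\Omega_j,A]$ at sites $j-1$ and $j$ have coefficients in $\cP_1$, or in $\cP_{3/2}$ at site $1$. By the induction hypothesis they also contribute elements of $\cN_{d+2j}$. Hence $Y_j^\dagger(I_jg)\in\cN_{d+2j}$. Since $\cP_{d}^{\,j+1}=I_j\cP_{d-1}^{\,j}$, we obtain
\begin{equation}\label{eq:Yj}
Y_j^\dagger\,\cP_d^{\,j+1}\subset\cN_{d+2j-1}\qquad\text{for every }d .
\end{equation}
Now let $g\in\cP_d^{\,j+1}$. Both $Y_j^\dagger g$ and $\Omega_j^\dagger g$ belong to $\cP_{d+2}^{\,j+1}\subset\cP_{d+2}^{\,j}$. The induction hypothesis and \eqref{eq:Yj} give
\[
[\Omega_j,Y_j]^\dagger g=\Omega_j^\dagger(Y_j^\dagger g)-Y_j^\dagger(\Omega_j^\dagger g)\in\cN_{d+2j+1}.
\]
By \eqref{eq:br2}, $D_{j+1}$ and $\Omega_{j+1}$ are combinations of $Y_j$ and $[\Omega_j,Y_j]$ with trigonometric coefficients. This completes the induction.
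\end{proof}

The next lemma deals with overheating and with all the broken sets at once.

\begin{lem}\label{lem:virial}
There are a function $\phi\in\cP_{-p/2}$, a field $\Xi=\Xi^x\partial_x+\Xi^y\partial_y$ with coefficients in $\cP_{-p/2}$, and a compact set $K_0\subset\X$ such that
\[
A\phi+\dv\Xi\ge\tfrac12\MM^{-p}-C\one_{K_0}.
\]
\end{lem}

\begin{proof}
Define $g_2=\MM^{-p}$ and $g_{j+1}=(p+2\beta)\MM I_j\,g_j$ for $2\le j\le n$. Then $g_j\in\cP^{\,j}_{2j-4-p}$. The function $g_j$ depends on $I_j$ only through the factor $\MM^{j-2-p}$, so $D_jg_j\ge-pI_jg_j$. Using $\omega_j\le2M$, we get
\[
D_j^\dagger g_j=D_jg_j+(1-\beta I_j\omega_j)g_j\ge g_j-g_{j+1}.
\]
Let $D=\frac12(x\partial_x+y\partial_y)+\sum_{j\ge2}D_j$. Then $\dv D=n-2\beta H$. Since $g_{n+1}$ is a positive multiple of $\MM^{n-1-p}I_2\cdots I_n$ and $n-1<p$, we also have $Dg_{n+1}\le(n-1)g_{n+1}$. Summing the telescoping inequalities gives
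\[
F:=\sum_{j=2}^nD_j^\dagger g_j-D^\dagger g_{n+1}\ge\MM^{-p}+2(\beta H-n)\,g_{n+1}.
\]
Thus $F\ge\frac12\MM^{-p}$ outside
\[
K_0=\{\beta H\le n,\ 4n\,g_{n+1}\ge\MM^{-p}\}.
\]
On $K_0$ the mass is bounded and $I_2\cdots I_n$ is bounded below, so $K_0$ is a compact subset of $\X$. Finally, $g_{n+1}\in\cP^{\,j}_{2n-2-p}$ for all $j\le n$. Lemma \ref{lem:alg} therefore gives $F\in\cN_{4n-3-p}\subset\cN_{-p/2}$.
\end{proof}

\subsection{The prefactor}

The term $\Phi$ in \eqref{eq:Phi} is favorable when $\omega_n$ is large. However, $\omega_n$ can be small at large mass, when the mass is concentrated at site $n-1$ and $\theta_{n-1}$ is close to $\pi$. We handle this region with an explicit corrector.

\begin{lem}\label{lem:corr}
If $b\ge0$ is smooth and nondecreasing, then
\[
A\big(-b(I_n)\sin\theta_{n-1}\big)\le b(I_n)\,(12\omega_n-M).
\]
\end{lem}

\begin{proof}
Write $\theta=\theta_{n-1}$. We have $AI_n=2I_{n-1}I_n\sin\theta$ and $A\theta=2(\omega_n-\omega_{n-1})$. The term containing $b'$ is nonpositive, so the left-hand side is at most $2b\,(\omega_n+\omega_{n-1}\cos\theta)$. Put $\hat M=M-I_{n-1}$. Then
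\[
\omega_n\ge\tfrac12\hat M+I_{n-1}(1+\cos\theta),\qquad 0\le\omega_{n-1}-\tfrac12I_{n-1}\le2\hat M .
\]
Hence $\omega_{n-1}\cos\theta\le\frac12I_{n-1}(1+\cos\theta)+\frac52\hat M-\frac12M\le5\omega_n-\frac12M$.
\end{proof}

\begin{prop}\label{prop:FK}
There are $\delta,C_0,R>0$, with $K_0\subset\{M\le R\}$, such that the Feynman--Kac semigroup with potential
\begin{equation}\label{eq:G}
G=\delta\MM^{-p}-C_0\,g,\qquad g=\one_{K_0}+s(I_n)\one_{\{M\le R\}},
\end{equation}
satisfies $\|Q_tu\|_2\le C\|u\|_2$ for all $t\ge0$.
\end{prop}

\begin{proof}
Let $\phi$ and $\Xi$ be as in Lemma \ref{lem:virial}, and let $b=s/(1+s)$. We apply Lemma \ref{lem:FK} with
\[
\psi=\psi_0+\psi_1,\qquad\psi_0=-8\delta\phi,\qquad\psi_1=-\frac\beta{48}\,b(I_n)\sin\theta_{n-1},\qquad\Psi=-8\delta\,\Xi .
\]
Since $n\ge3$, $\psi_1$ does not depend on $c_1$. Thus $\psi$ and $\nabla_1\psi$ are bounded. Because $|\nabla_1\phi|^2+|\Xi|^2\le C\MM^{-p}$, we can fix $\delta>0$ so small that
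\begin{equation}\label{eq:part1}
A\psi_0+\dv\Psi+\gamma T|\nabla_1\psi|^2+\frac{|\Psi|^2}{\gamma T}\le-2\delta\MM^{-p}+C\one_{K_0}.
\end{equation}
It remains to show that $\Sigma=\frac12\Phi+A\psi_1+B\psi$ satisfies
\begin{equation}\label{eq:part2}
\Sigma\le\delta\MM^{-p}+Cs(I_n)\one_{\{M\le R\}}
\end{equation}
for some $R$.

Put $k=8n=p+2$ and extend $s$ by zero to the negative axis. By Assumption \ref{ass}(B), the extension belongs to $W^{k,\infty}_{\rm loc}$. By monotonicity, its supremum over $(-\infty,I]$ is $s(I)$. The Landau--Kolmogorov inequality $\|f'\|_\infty\le C\|f\|_\infty^{1-1/k}\|f^{(k)}\|_\infty^{1/k}$ on this half-line gives
\begin{equation}\label{eq:LK}
s'(I)\le Cs(I)^{1-1/k}\qquad\text{for $I$ in a bounded interval.}
\end{equation}
With Assumption \ref{ass}(C), it follows that $s'\le C(s+s^{1-1/k})$ everywhere. Since $\partial_{I_n}\phi$ is bounded and $sb'\le s'$, we have $|B\psi|\le C(s+s')$. Now \eqref{eq:Phi}, Lemma \ref{lem:corr}, and the bounds $b\le s$ and $\omega_n\ge I_n/2$ give
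\begin{equation}\label{eq:Sigma}
\Sigma\le C_*\big(s+s^{1-1/k}\big)-\frac\beta{48}\,bM-\frac\beta8\,I_ns ,
\end{equation}
where $s$ and $b$ are evaluated at $I_n$.

\medskip\noindent\textbf{Case 1}: $I_n\ge I_*$, with $I_*$ large. Here $s$ is bounded below by a positive constant, so $s^{1-1/k}\le Cs$. If $I_*$ is large enough, \eqref{eq:Sigma} gives $\Sigma\le0$.

\medskip\noindent\textbf{Case 2}: $I_n\le I_*$. Here $\beta b/48\ge2a_*s$ for some $a_*>0$. For every $\lambda>0$ we have $C_*s^{1-1/k}\le\lambda s+C_*^k\lambda^{-p-1}$. Take $\lambda=\lambda_0+a_*M$, with $\lambda_0$ so large that $C_*^k\lambda^{-p-1}\le\delta\MM^{-p}$ for all $M\ge0$. Then
\[
\Sigma\le\delta\MM^{-p}+(C_*+\lambda_0-a_*M)\,s .
\]
This proves \eqref{eq:part2} for every $R\ge(C_*+\lambda_0)/a_*$.
\end{proof}

\begin{cor}\label{cor:smooth}
We have $\|P^tu\|_2\le Ce^{Ct}\|u\|_2$. For $z\in\X$, the measure $P^1(z,\cdot)$ has a density in $L^2(\mu)$, whose norm is bounded on compact subsets of $\X$.
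\end{cor}

\begin{proof}
The first bound holds because $G$ is bounded. Together with \eqref{eq:interior} on $(0,2)\times\X$, it gives $\sup_K|P^1u|\le C_K\|u\|_2$ for compact $K\subset\X$ and bounded continuous $u$.
\end{proof}

\subsection{Return to a compact set}

The negative part of $G$ is not compactly supported in $\X$, since it reaches the broken sets. We remove it by a pathwise argument. We first show that the mass cannot escape quickly to infinity, even when the chain is broken.

\begin{lem}\label{lem:clock}
For every initial point $z\in\C^n$, we have $\Lambda_\infty=\infty$ almost surely.
\end{lem}

\begin{proof}
Let $\underline M=\liminf_{t\to\infty}t^{-1}\int_0^tM(Z_r)\,\dd r$. By Jensen's inequality, $\underline M<\infty$ implies $\Lambda_\infty=\infty$.

\medskip\noindent\textbf{Case 1}: $z\in\X$. Since $G\ge-C\MM^{-p}$, Proposition \ref{prop:FK} shows that $\E_\mu[e^{-C\Lambda_\infty}M(Z_t)]\le\mu(Q_tM)$ is bounded in $t$. By Fatou's lemma, $\underline M<\infty$ holds $\PP_\mu$-almost surely on the event $\{\Lambda_\infty<\infty\}$. This event is therefore $\PP_\mu$-null. It is $\PP_z$-null because $P^1(z,\cdot)\ll\mu$.

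\medskip\noindent\textbf{Case 2}: $z\notin\X$. Let $j\ge2$ be the smallest index with $c_j=0$. The modes to the right of $j$ solve an autonomous ordinary differential equation, and their total mass $m(t)$ is deterministic, smooth and nonincreasing. Let $w_t=(c_1,\dots,c_{j-1})$. In the rest of this proof, $H$, $M$, $A$ and $\zeta_N$ refer to the chain with $j-1$ modes. The process $w_t$ has the time-dependent generator
\[
\LL_t=A+\gamma T\,U_t^{-1}\nabla_1\cdot(U_t\nabla_1),\qquad U_t=\exp\big(-\beta[H+m(t)M]\big).
\]
Note that $\partial_tU_t\ge0$ and $U_0\le U_t\le e^{-\beta H}$.

Fix $t\ge2$ and $\ell>0$, and let $u(r,w)=\E[\min(M(w_t),\ell)\mid w_r=w]$. This function solves $(\partial_r+\LL_r)u=0$ for $r<t$. The operator is hypoelliptic on the phase space of the shorter unbroken chain, by \eqref{eq:br1} and \eqref{eq:br2}. Integration by parts and \eqref{eq:cut} give
\[
\frac{\dd}{\dd r}\int\zeta_Nu\,U_r\,\dd w\ge-\int u\,\big[(\LL_r-2A)\zeta_N\big]U_r\,\dd w\ge-\frac{C\ell}N .
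\]
Letting $N\to\infty$, we obtain $\int u(r,w)U_0\,\dd w\le\int Me^{-\beta H}\dd w$ for $0<r<t$. By \eqref{eq:interior} on the time interval $(0,2)$, we have $u(1,w)\le C(w)$, uniformly in $t$ and $\ell$. Hence $\sup_{t\ge2}\E[M(w_t)\mid w_1]<\infty$ almost surely. Since $m$ is bounded, Fatou's lemma gives $\underline M<\infty$.
\end{proof}

\begin{prop}\label{prop:path}
There is a compact set $K\subset\X$ such that the first integer time $\tau=\min\{i\ge0:Z_i\in K\}$ satisfies
\begin{equation}\label{eq:path}
\sup_{z\in\X}\ \sup_{t\ge0}\ \E_z\Big[\exp\Big(\frac\delta4\Lambda_t-\int_0^tG(Z_r)\,\dd r\Big);\ \tau>t\Big]<\infty .
\end{equation}
\end{prop}

\begin{proof}
Put $C_1=R+1+s(R)$. We choose three further constants $R'$, $\ell$ and $\kappa$, in this order.

The functions $z\mapsto\E_ze^{-\delta\Lambda_t/4}$ are continuous on the compact set $\{M\le R\}\subset\C^n$. By Lemma \ref{lem:clock} they decrease to zero as $t\to\infty$, and by Dini's theorem the convergence is uniform. Let $\tau'$ be the hitting time of $\{M=R'\}$. By \eqref{eq:LM}, $\PP_z(\tau'\le t)\le(R+4\gamma Tt)/R'$ when $M(z)\le R$. Taking first $t$ and then $R'>R$ large, we get
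\begin{equation}\label{eq:episode}
\sup_{M(z)\le R}\E_ze^{-\delta\Lambda_{\tau'}/4}\le\tfrac12e^{-C_0C_1}.
\end{equation}
Next, put $\ell=2C_0(1+R')^{p+1}/\delta$. By \eqref{eq:log}, there is $C'$ such that $|\dot I_j|\le C'I_j$ for $j\ge2$ while $M\le R'$. Choose $\kappa>0$ so small that $\kappa'=\kappa e^{C'(\ell+1)}$ satisfies $2R'\ell\kappa'\le1$, and that $I_2,\dots,I_n>\kappa'$ on $K_0$. Define
\[
K=\{M\le R',\ I_j\ge\kappa\text{ for }2\le j\le n\}.
\]

We divide the trajectory into \emph{episodes}. An episode begins when the process enters $\{M\le R\}$ and ends when $M$ next reaches $R'$. The following episode begins at the next entrance into $\{M\le R\}$. The function $g$ in \eqref{eq:G} vanishes outside the episodes. Let $N_t$ be the number of episodes that have begun by time $t$.

Work on the event $\{\tau>t\}$. Consider one episode, truncated at time $t$, and let $L$ be its length. We claim that
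\begin{equation}\label{eq:budget}
\int_{\rm episode}g(Z_r)\,\dd r\le C_1+(1+R')\,L/\ell .
\end{equation}
If $L<1$, this follows from $g\le1+s(R)$. If $L\ge1$, cut the episode into $\lceil L/\ell\rceil$ consecutive windows of length at most $\ell$. Each window lies within distance $1$ of an integer time in the episode. At that time $M\le R'$ and $Z\notin K$, so $I_j<\kappa$ for some $j\ge2$. Hence $I_j\le\kappa'$ throughout the window, and the process does not visit $K_0$ there. Moreover,
\[
\frac{\dd}{\dd r}\sum_{l\ge j}I_l=J_{j-1}-s(I_n),\qquad|J_{j-1}|\le2R'\kappa'\le1/\ell .
\]
The integral of $s(I_n)$ over the window is therefore at most one plus the mass at the beginning of the window. This bound is at most $1+R$ for the first window, and at most $1+R'$ for each of the others. There are at most $L/\ell$ others, which proves \eqref{eq:budget}.

The total length of the episodes up to time $t$ is at most $(1+R')^p\Lambda_t$. By \eqref{eq:budget} and the choice of $\ell$, on $\{\tau>t\}$ we have
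\[
\frac\delta4\Lambda_t-\int_0^tG(Z_r)\,\dd r\le C_0C_1N_t-\frac\delta4\Lambda_t .
\]
Let $t_i$ be the beginning of the $i$th episode. By the strong Markov property and \eqref{eq:episode},
\[
\E_ze^{C_0C_1N_t-\delta\Lambda_t/4}\le1+\sum_{i\ge1}e^{C_0C_1i}\,\E_z\big[e^{-\delta\Lambda_{t_i}/4};\,t_i<\infty\big]\le1+2e^{C_0C_1}.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $u\ge0$. By \eqref{eq:path} and the Cauchy--Schwarz inequality,
\[
\E_z\big[e^{\delta\Lambda_t/8}u(Z_t);\,\tau>t\big]\le C\,\big(Q_t(u^2)(z)\big)^{1/2}.
\]
Integrate against a probability density $f\in L^2(\mu)$ and use Proposition \ref{prop:FK}. This gives
\begin{equation}\label{eq:killed}
\E_{f\mu}\big[e^{\delta\Lambda_t/8}u(Z_t);\,\tau>t\big]\le C\|f\|_2\|u\|_4,\qquad t\ge0 .
\end{equation}

\medskip\noindent\textbf{Step 1}: the tail of $\tau$. Let $t\ge1$ and $m\ge1$. If $M\le m$ during at least half of $[0,t]$, then $\Lambda_t\ge\frac12t(1+m)^{-p}$. By \eqref{eq:killed} with $u=1$, the intersection of this event with $\{\tau>t\}$ has probability at most $C\|f\|_2e^{-atm^{-p}}$. By Markov's inequality and \eqref{eq:killed}, the rest of $\{\tau>t\}$ has probability at most
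\[
\frac2t\int_0^t\PP_{f\mu}\big(M(Z_r)>m,\ \tau>r\big)\,\dd r\le C\|f\|_2\,\mu(M>m)^{1/4}\le C\|f\|_2\,e^{-am^2}.
\]
Choosing $m=t^{1/(8n)}$, we obtain
\begin{equation}\label{eq:tail}
\PP_{f\mu}(\tau>t)\le C\|f\|_2\exp\big(-at^{1/(4n)}\big).
\end{equation}

\medskip\noindent\textbf{Step 2}: existence, uniqueness and convergence. The law of $\tau^+$ under $\PP_\lambda$ is the law of $1+\tau$ under $\PP_{\lambda P^1}$. By Corollary \ref{cor:smooth}, $\lambda P^1$ has a density in $L^2(\mu)$ when $\lambda=f\mu$ or $\lambda=\delta_z$, and the norm is bounded for $z\in K$. Lemma \ref{lem:small} and \eqref{eq:tail} therefore verify the hypotheses of Theorem \ref{thm:TT} with $\alpha=1/(4n)$. Let $\pi$ be the unique invariant probability measure of $P^1$. Since $\pi P^t$ is also invariant under $P^1$, the measure $\pi$ is invariant for the whole semigroup.

For a fixed $a>0$, the bounded linear maps
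\[
f\longmapsto e^{ai^\alpha}\big((f\mu)P^i-\mu(f)\pi\big),\qquad i\ge0,
\]
from $L^2(\mu)$ to the finite signed measures are pointwise bounded, by Theorem \ref{thm:TT}. The uniform boundedness principle gives \eqref{eq:rate} at integer times. The distance to $\pi$ is nonincreasing in time, so \eqref{eq:rate} holds for all $t$. Applying it to $P^1(z,\cdot)$ completes the proof of (iii).

\medskip\noindent\textbf{Step 3}: the density. By \eqref{eq:killed}, \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
\E_{f\mu}[u(Z_i);\,\tau>i]\le C\|f\|_2\|u\|_8\,e^{-ai^\alpha}.
\]
The operator $P^1$ is bounded on $L^8(\mu)$, by Jensen's inequality and Corollary \ref{cor:smooth}. Hence
\[
\E_{f\mu}\sum_{i=0}^{\tau}u(Z_i)=\mu(fu)+\sum_{i\ge0}\E_{f\mu}\big[P^1u(Z_i);\,\tau>i\big]\le C\|f\|_2\|u\|_8 .
\]
Take $f\mu=P^1(z,\cdot)$ with $z\in K$ and use \eqref{eq:Kac}. This gives $\pi(u)\le C\|u\|_8$, so $\dd\pi/\dd\mu\in L^{8/7}(\mu)$. The density is smooth by hypoellipticity, and the support is full by Lemma \ref{lem:small}. This proves (i).

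\medskip\noindent\textbf{Step 4}: the flux. The functions $M$, $J_j$ and $s(I_n)$ belong to $L^8(\mu)\subset L^1(\pi)$. Integrate the identity $\frac{\dd}{\dd t}\sum_{l>j}I_l=J_j-s(I_n)$ over $[0,1]$ and take expectations under $\PP_\pi$. This gives $\pi(J_j)=\pi(s(I_n))$. The common value is positive because $s\not\equiv0$ and $\pi$ has full support.
\end{proof}

\section{Two heat baths}\label{sec:two}

The same prefactor applies when the last mode is coupled to a second Langevin bath. Let $\sigma:[0,\infty)\to[0,1]$ be smooth and nondecreasing, equal to $0$ near $0$, and equal to $1$ outside a bounded interval, which may be arbitrarily short. Put $m=\sigma(I_n)^2$ and consider the diffusion with generator
\begin{equation}\label{eq:two}
A+S+S',\qquad S'u=\gamma'T'\,e^{H/T'}\,\nabla_n\cdot\big(m\,e^{-H/T'}\nabla_nu\big).
\end{equation}
Each bath is reversible for the Gibbs measure at its own temperature. In particular, $\mu$ is invariant when $T'=T$.

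\begin{theorem}\label{thm:two}
Fix $n\ge3$, the cutoff $\sigma$, and $\gamma,T,\Gamma>0$. There is $\varepsilon_0>0$ with the following property. If $0<\gamma'\le\Gamma$, $0<T'\le T$ and $\gamma'(1-T'/T)\le\varepsilon_0$, then \eqref{eq:two} has exactly one invariant probability measure on $\X$. It satisfies conclusions (i) and (iii) of Theorem \ref{thm:main}.
\end{theorem}

\begin{proof}
Put $\varepsilon=\gamma'(1-T'/T)$ and assume $\varepsilon\le1$. We write
\[
S'u=\gamma'T'\dv(m\nabla_nu)+Bu,\qquad B=-\varepsilon m\,\nabla_nH\cdot\nabla_n ,
\]
and use this $B$ in place of the sink. We have $S'M\le C$, and $S'$ vanishes for small $I_n$. Hence the process exists for all time and stays in $\X$. The new part of the Stratonovich drift is a smooth combination of the new noise fields $\sigma\nabla_n$. It does not affect the bracket condition, and it can be cancelled by a control. Thus hypoellipticity and Lemma \ref{lem:small} remain valid. The proof of Lemma \ref{lem:FK} also applies, provided that $\sigma\nabla_n\psi$ is bounded and that the term $\gamma'T'm|\nabla_n\psi|^2$ is added to \eqref{eq:FKL}.

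We take $\psi_0=-8\delta\phi$ and $\Psi=-8\delta\Xi$ as before, and $\psi_1=-3\varepsilon m\sin\theta_{n-1}$. On the support of $m$, the action $I_n$ is bounded below. There we have
\[
|\nabla_n\phi|^2\le C\MM^{-p},\qquad|\nabla_n\psi_1|\le C\varepsilon,\qquad\omega_n\le C|\nabla_nH| .
\]
We can therefore fix $\delta$, independently of $\gamma'$ and $T'$, so that \eqref{eq:part1} holds with $2\Gamma Tm|\nabla_n\psi_0|^2$ added to its left-hand side. Since $\Delta_nH=4M$,
\[
\Phi=\varepsilon\big(\nabla_nm\cdot\nabla_nH+4mM-\beta m|\nabla_nH|^2\big)\le\varepsilon\Big(C(\sigma')^2+4mM-\frac\beta2m|\nabla_nH|^2\Big).
\]
By Lemma \ref{lem:corr}, $A\psi_1\le3\varepsilon m(12\omega_n-M)$. Also $|B\psi|\le C\varepsilon m|\nabla_nH|$. Young's inequality now gives
\[
\tfrac12\Phi+A\psi_1+B\psi+2\Gamma Tm|\nabla_n\psi_1|^2\le\varepsilon\big(C(\sigma')^2+Cm-mM\big).
\]
The argument for \eqref{eq:LK} gives $(\sigma')^2+m\le Cm^{1-1/(8n)}$. So the right-hand side is at most $C\varepsilon\MM^{-p}$. If $\varepsilon_0$ is small, Proposition \ref{prop:FK} and Corollary \ref{cor:smooth} therefore hold with
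\[
G=\delta\MM^{-p}-C_0\one_{K_0}.
\]

It remains to prove \eqref{eq:path}. Choose a compact set $K\subset\X$ such that, from every point of $K_0$, the process leaves $K$ during $[0,1]$ with probability at most $\frac12e^{-C_0}$. This is possible by the bound on the drift of $M$ and by the bound $|\dot I_j|\le2MI_j$, which holds for $2\le j<n$, and for $j=n$ when $I_n$ is small. Let $t_1$ be the first visit to $K_0$, and let $t_{i+1}$ be the first visit at or after time $t_i+1$. The time spent in $K_0$ before $t$ is at most $\#\{i:t_i\le t\}$. On $\{t_i\le t<\tau\}$, the process has left $K$ during each interval $[t_l,t_l+1]$ with $l<i$, since each contains an integer. This event has probability at most $(\frac12e^{-C_0})^{i-1}$. Hence the expectation in \eqref{eq:path} is at most $1+2e^{C_0}$. The estimate \eqref{eq:killed} and Steps 1--3 of Section \ref{sec:proof} now apply without change.
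\end{proof}

\section{Slow relaxation of long chains}\label{sec:slow}

We return to \eqref{eq:SDE}. For long chains, the two-site staggered standing wave studied in \cite{Parker} obstructs exponential estimates. As in the lower bounds for rotor chains in \cite{CP}, we compare the lifetime of a localized state with its Gibbs weight.

\begin{theorem}\label{thm:slow}
Let $n\ge5$ and $\gamma,T>0$, and let $s$ satisfy Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] For every sufficiently large $t$, there is a probability density $f\le\exp(Ct^{2/3})$ such that $\|(f\mu)P^t-\pi\|_{\TV}\ge\frac12$. Thus the exponent $1/(4n)$ in \eqref{eq:rate} cannot be replaced by any number larger than $2/3$.
\item[(ii)] Let $V\in C^2(\X)$ satisfy $V\ge1$, and $\LL V\le-aV$ outside a compact subset of $\X$, for some $a>0$. Then $\mu(V^\alpha)=\infty$ for every $\alpha>0$. In particular, no such $V$ is bounded by $Ce^{CH}(1+\sum_{j\ge2}I_j^{-C})$.
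\end{enumerate}
\end{theorem}

\begin{proof}
Let $M'=M-I_1$ and $\mathcal E=H(0,c_2,\dots,c_n)-(M')^2/8$. For large $r$, let $O_r\subset\X$ consist of the points within distance $e^{-C_2r^2}$ of $\sqrt r\,(0,0,1,i,0,\dots,0)$, where $C_2$ is chosen below. At the center, $\mathcal E=0$ and $M'=2r$. Start the process in $O_r$, and let $\tau_r$ be the first time at which $\mathcal E=1$, or $|M'-2r|=1$, or $\min(I_3,I_4)=r/2$. Up to time $\tau_r$, the last two terms of \eqref{eq:squares} give
\[
I_2+\sum_{l\ge5}I_l\le4\mathcal E/r,\qquad|I_3-I_4|\le C .
\]
In particular, the third way of stopping does not occur when $r$ is large.

The quantities $\mathcal E$ and $M'$ are conserved by the Hamiltonian chain on the sites $2,\dots,n$. They change only through the term $i\bar c_2c_1^2$ and through the sink. We have $|\nabla_j\mathcal E|\le CM'|c_j|$. Since $n\ge5$, we also have $s(I_n)\le CI_n^2\le C\mathcal E/r^2$ before $\tau_r$. Hence
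\[
|\dot{\mathcal E}|+|\dot M'|\le Cr\big(I_1I_2+s(I_n)\big)\le C(I_1+r^{-1})\,\mathcal E .
\]
By Gronwall's inequality, for $t\le\tau_r$,
\begin{equation}\label{eq:gron}
\mathcal E_t+|M'_t-M'_0|\le\mathcal E_0\exp\Big(C\int_0^t(I_1+r^{-1})\Big).
\end{equation}
Before $\tau_r$ we have $\omega_1\ge I_3+I_4\ge r$ and $|J_1|\le8I_1/r$. So for large $r$,
\[
\LL I_1=4\gamma(T-I_1\omega_1)-J_1\le4\gamma T-\gamma rI_1 .
\]
It\^o's formula gives $\E\int_0^{r^3\wedge\tau_r}I_1\,\dd t\le Cr^2$. With probability at least $\frac34$, the exponent in \eqref{eq:gron} is therefore at most $C_3r^2$ at time $r^3\wedge\tau_r$, where $C_3$ does not depend on $C_2$. On $O_r$ we have $\mathcal E+|M'-2r|\le Cr^2e^{-C_2r^2}$. Take $C_2=C_3+1$. Then on this event neither of the first two ways of stopping can occur by time $r^3$. We conclude that
\begin{equation}\label{eq:life}
\inf_{z\in O_r}\PP_z\big(M(Z_t)\ge r\text{ for all }t\le r^3\big)\ge\tfrac34,\qquad\mu(O_r)\ge e^{-Cr^2}.
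\end{equation}

For (i), take $r=t^{1/3}$ and $f=\one_{O_r}/\mu(O_r)$, and note that $\pi(M\ge r)\to0$. For (ii), the process $e^{at}V(Z_t)$, stopped on entering the compact set, is a nonnegative supermartingale. By \eqref{eq:life}, $V\ge\frac34e^{ar^3}$ on $O_r$ for large $r$. Thus $\mu(V^\alpha)\ge(3/4)^\alpha e^{\alpha ar^3-Cr^2}$, which tends to infinity with $r$.
\end{proof}

\section{Conclusion}

We have shown that the energy cascade chain, driven by a Langevin bath at one end and drained by a high-order sink at the other, neither overheats nor freezes, whatever its length. The unbroken chain converges to a unique steady state with positive flux. Theorem \ref{thm:slow} explains why we changed the form of the Feynman--Kac--Lyapunov method. For \eqref{eq:SDE} with five or more modes, powers of the actions and exponentials of $H$, combined with bounded prefactors, cannot satisfy a geometric drift condition. A bounded prefactor does suffice when the Feynman--Kac equation is estimated in mean square.

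Several questions remain. The first is whether the order condition on the sink can be removed. Our proof needs it because the commutator recursion loses a fixed power of the mass at each site, and it also relies on the confinement given by the term $M^2/2$ in the bath. The second is whether Theorem \ref{thm:two} holds without the smallness condition. A thermal bath keeps acting on a broken chain, so the mass budget \eqref{eq:budget} is not available. Finally, for $n\ge5$ the optimal exponent in \eqref{eq:rate} lies between $1/(4n)$ and $2/3$, and we have no estimate of how the flux depends on $n$. Such an estimate would be the next step toward a comparison with the cascade spectra of wave turbulence.

\end{document}
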